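# On the Size of Semidefinite Representations of $p$-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p=r/s$ in lowest terms, the standard semidefinite model of the $p$-order cone in $\mathbb R^{n+1}$ repeats a chain of $\lceil\log_2 r\rceil$ blocks once per coordinate. We ask whether this repetition is necessary, and show that it is not. The smallest linear matrix inequality representing the cone has size between $\log_2 r+1$ and $\log_2 r+O(n\log^{3/4}r)$, improving the known bound $O(n\log r)$. In every fixed dimension the optimal size is therefore $(1+o(1))\log_2 r$, with a leading constant independent of the dimension. The saving is specific to semidefinite programming: every representation by second order cones, of any dimensions, uses at least $(n-1)(\log_2 r-1)$ of them.

**Keywords:** $p$-order cone, extension complexity, positive semidefinite rank, second order cone representation.

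## 1. Introduction

Constraints involving $\ell_p$-norms occur in facility location, classification and robust optimization [4]. Their conic form is the $p$-order cone
$$\mathcal K_p^n=\{(x,z)\in\mathbb R^{n+1}:\|x\|_p\le z\}.$$
Throughout, $n\ge2$, $p=r/s$ with coprime integers $r>s\ge1$, and
$$L=\lceil\log_2 r\rceil .$$

The classical model of this cone [1, 3] splits the norm constraint into $|x_i|\le t_i^{1/p}z^{1-1/p}$ and $\sum_i t_i\le z$. Each of the $n$ power inequalities is then written as a chain of $2\times2$ semidefinite blocks. The length of the chain was brought down to $L$ in [5, 13, 16], and this is optimal among the chains encoded by mediated sets. Blanco, Magron and Martínez-Antón [4, Theorem 2.2] assemble the $nL$ blocks into one linear matrix inequality (LMI). It serves as the benchmark for their complexity bounds on the $p$-order feasibility problem.

That LMI contains $n$ copies of the same chain. In this paper we ask whether the exponent really has to be paid for once per coordinate. Let $\operatorname{xc}(\mathcal K_p^n)$ be the least size of an LMI, with auxiliary variables, that represents $\mathcal K_p^n$. Let $\operatorname{soc}(\mathcal K_p^n)$ be the least number of second order cones in a representation. We prove
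$$L+1\le \operatorname{xc}(\mathcal K_p^n)\le L+O(nL^{3/4}),\qquad (n-1)(L-1)\le\operatorname{soc}(\mathcal K_p^n).$$
The implied constant is absolute, so the upper bound is uniform in $p$ and $n$. For example, for any fixed $n$, the set $\{x_1^r+\dots+x_n^r\le1\}$ with $r$ even needs asymptotically the same LMI size as the plane set $\{x_1^r+x_2^r\le 1\}$.

The main result is the upper bound. The two lower bounds show that its leading term is exact and that second order cones cannot achieve it. Table 1 summarizes the results.

| Quantity | Earlier bound | This paper | Statement |
|---|---|---|---|
| $\operatorname{xc}$, upper bound | $O(nL)$ | $L+O(nL^{3/4})$ | Theorem 3.4 |
| $\operatorname{xc}$, lower bound for fixed $n$ | $\Omega(\sqrt L)$ | $L+1$ | Theorem 4.1 |
| $\operatorname{soc}$ | at most $nL$ | at least $(n-1)(L-1)$ | Theorem 4.2 |

*Table 1: Size of conic representations of $\mathcal K_p^n$.*

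We know of no earlier representation of size $o(n\log r)$ for general $p$. On the side of lower bounds, Fawzi and Safey El Din [9] proved that an LMI for a convex body has size at least $\sqrt{\log_2\delta}$, where $\delta$ is the algebraic degree of the boundary of its polar. For $\ell_p$-balls this yields at most order $\sqrt{n\log r}$. Their method also bounds the number of blocks when the block size is bounded, whereas Theorem 4.2 allows cones of any dimension. The bounds of Li and Shu [12] for the Euclidean ball apply to $\ell_p$-balls too, and further bounds follow from the barrier estimates of Bubeck, Cohen, Lee and Li [7]. Both concern growth in $n$ and stay bounded when $n$ is fixed.

The construction has two ingredients. After sorting, each coordinate lives on a scale set by the preceding one, and a telescoping identity lets a single row of the LMI serve one link in each of many chains. This sharing introduces small distortions. We store their corrections in off-diagonal blocks, where there is quadratically more room than on the diagonal.

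Section 2 collects the tools. Section 3 gives the construction and Section 4 the lower bounds. Sections 5 and 6 treat products of cones and Schatten norms.

## 2. Preliminaries

**Notation.** We put $\alpha=1/p=s/r$ and $q=p/(p-1)$, so that $(\mathcal K_p^n)^*=\mathcal K_q^n$. The cone of real positive semidefinite $k\times k$ matrices is $\mathcal S^k_+$. We write $[k]=\{1,\dots,k\}$ and $t^\pm=\max\{\pm t,0\}$, and we set $0^0=1$.

**Definition 2.1.** A *$C$-lift* of a cone $K$ is a description $K=\pi(C\cap\mathcal L)$, where $\mathcal L$ is a real affine subspace and $\pi$ is linear.

- $\operatorname{xc}(K)$ is the least $k$ for which $K$ has an $\mathcal S^k_+$-lift.
- $\operatorname{soc}(K)$ is the least $k$ for which $K$ has a lift with $C=\mathbb R^m_+\times\mathcal K_2^{n_1}\times\dots\times\mathcal K_2^{n_k}$, where $m,n_1,\dots,n_k$ are arbitrary.

**Definition 2.2.** A *kernel* is a real function $S(x,y)$ on a product of two sets. Its *psd rank* $\operatorname{rk}(S)$ is the least $k$ such that $S(x,y)=\langle X(x),Y(y)\rangle$ for some maps $X,Y$ into $\mathcal S^k_+$. A *product kernel* has the form $a(x)b(y)$. A matrix function $M(x,y)$ has *width* at most $k$ if $M(x,y)=F(x)G(y)$, where $F(x)$ has $k$ columns.

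No regularity of these maps is required. Psd rank and width are subadditive, and a product kernel with nonnegative factors has psd rank at most one. If $M=FG$ has width at most $k$ and $P(x),Q(y)\succeq0$, then
$$\operatorname{Tr}(PMQM^T)=\langle F^TPF,\;GQG^T\rangle\quad\text{has psd rank at most }k. \tag{1}$$
In particular, $\operatorname{rk}((A-B)^2)\le2$ for product kernels $A$ and $B$.

We use the factorization theorem of Gouveia, Parrilo and Thomas [11] in the following form.

**Proposition 2.3.** *Let $K$ be a pointed closed convex cone.*

1. *A lift as in Definition 2.1 can be replaced, without increasing $k$, by one with the following property: for every $y\in K^*$ there is $B\in C$ such that $\langle A,B\rangle=\langle\pi A,y\rangle$ for all $A\in\mathcal L$.*
2. *If $E$ and $E^*$ generate $K$ and $K^*$ as convex cones, then $\operatorname{xc}(K)$ is the psd rank of $\langle x,y\rangle$ on $E\times E^*$.*

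*Proof.* Replace $C$ by its smallest face containing $C\cap\mathcal L$, and work in the span of that face. The face is a self-dual cone of the same type, and $\mathcal L$ meets its interior. Part 1 is then strong duality for the problem $\min\{\langle\pi A,y\rangle:A\in C\cap\mathcal L\}$, whose value is $0$.

Part 1 shows that the psd rank is at most $\operatorname{xc}(K)$. Conversely, given a factorization, consider the pairs $(x,X)$ with $X\succeq0$ and $\langle x,y\rangle=\langle X,Y(y)\rangle$ for all $y\in E^*$. These linear equations determine $x$ from $X$. The set of such $x$ is a convex cone that lies in $K$ and contains $E$, so it equals $K$. ∎

The last tool is the denominator bound for mediated sets. These sets were introduced by Reznick [14], and bounds of this kind appear in [16].

**Lemma 2.4.** *Let $W_0\subseteq W\subset\mathbb R$ be finite. Suppose that each element of $W\setminus W_0$ is the midpoint of two distinct elements of $W$. Then there is an integer $\Delta$ with $1\le\Delta\le2^{|W\setminus W_0|}$ such that $\Delta w$ is an integer combination of elements of $W_0$ for every $w\in W$.*

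*Proof.* For each $w\in W\setminus W_0$, choose an equation $2w-w'-w''=0$ with $w'<w<w''$, and draw arcs $w\to w'$ and $w\to w''$. Let $\Delta$ be the determinant of this system in the unknowns $W\setminus W_0$. By the directed matrix-tree theorem, $\Delta$ counts the ways of keeping one arc out of each such $w$ without creating a cycle. Keeping every arc $w\to w''$ is one way, so $1\le\Delta\le2^{|W\setminus W_0|}$. Cramer's rule concludes the proof. ∎

## 3. Bounding the Size of Semidefinite Representations

For $x,y\in\mathbb R^h$, consider the gap in Young's inequality,
$$D_h(x,y)=\tfrac1p\|x\|_p^p+\tfrac1q\|y\|_q^q-\langle x,y\rangle .$$
When $\|x\|_p=\|y\|_q=1$ it equals $\langle(x,1),(-y,1)\rangle$. Proposition 2.3 therefore gives
$$\operatorname{xc}(\mathcal K_p^n)\le\operatorname{rk}(D_n). \tag{2}$$

### 3.1. A chain for one coordinate

For scalars $x,y\ge0$ and $w\in[0,1]$, define the product kernel
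$$m_w(x,y)=x^{pw/2}\,y^{q(1-w)/2}.$$
Then $m_vm_w=m_{(v+w)/2}^2$ and $m_\alpha=\sqrt{xy}$. Hence
$$d(x,y):=\frac{x^p}{p}+\frac{y^q}{q}-xy=\alpha m_1^2+(1-\alpha)m_0^2-m_\alpha^2 .$$

We need a variant of the usual binary chain. Its weights decay geometrically, and each link is accompanied by a term that returns to the exponent $\alpha$.

**Lemma 3.1.** *Let $c_j=2^{L+2-j}/r$. There are $w_j,e_j\in[0,1]$ for $j\in[L]$, with $e_j$ taking at most four values, such that for every $\theta\in[0,\frac12]$,*
$$d=\sum_{j=1}^Lc_j\Big[(m_{w_j}-m_{e_j})^2+\theta\,(m_{e_j}-m_\alpha)^2\Big]+R .$$
*Here $R$ is a nonnegative combination of at most $16$ squares $(m_v-m_w)^2$ with $v,w\in[0,1]$.*

*Proof.* Write $s=\sum_{j=1}^L\sigma_j2^{L-j}$ and $r-s=\sum_{j=1}^L\sigma'_j2^{L-j}$ in binary. Put
$$v_j=\alpha+\sigma_j(1-\alpha),\qquad v_j'=\alpha-\sigma_j'\alpha,\qquad f_j=\frac{v_j+v_j'}2,\qquad e_j=\frac{f_j+\alpha}2 .$$
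These numbers lie in $[0,1]$ and depend only on the pair $(\sigma_j,\sigma_j')$. Define $w_L=\alpha$ and $w_{j-1}=(w_j+e_j)/2$. Then
$$w_0-\alpha=\sum_j2^{-j}(e_j-\alpha)=2^{-L-2}\big(s(1-\alpha)-(r-s)\alpha\big)=0 .$$

Let $\delta_w=m_w^2-m_\alpha^2$, so that
$$\delta_{(v+w)/2}=\tfrac12\delta_v+\tfrac12\delta_w-\tfrac12(m_v-m_w)^2. \tag{3}$$
Apply (3) to $(w_j,e_j)$, multiply by $2^{1-j}$, and sum over $j$. Since $\delta_{w_0}=\delta_{w_L}=0$, we obtain
$$\sum_j2^{-j}\delta_{e_j}=\sum_j2^{-j}(m_{w_j}-m_{e_j})^2 .$$
Two more applications of (3) give
$$\delta_{e_j}=\tfrac14(\sigma_j\delta_1+\sigma'_j\delta_0)-\tfrac14(m_{v_j}-m_{v_j'})^2-\tfrac12(m_{f_j}-m_\alpha)^2 .$$
We also have $\sum_j2^{-j}(\sigma_j\delta_1+\sigma_j'\delta_0)=2^{-L}r\,d$. Combining these identities,
$$d=\sum_jc_j\Big[(m_{w_j}-m_{e_j})^2+\tfrac12(m_{f_j}-m_\alpha)^2+\tfrac14(m_{v_j}-m_{v_j'})^2\Big].$$
Finally, for $e=(f+\alpha)/2$,
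$$(m_f-m_\alpha)^2=(m_e-m_\alpha)^2+(m_f-m_e)^2+2\big(m_{(f+e)/2}-m_{(e+\alpha)/2}\big)^2 .$$
After substituting this, each of the four digit pairs leaves at most four squares for $R$. ∎

### 3.2. Ordering the coordinates

The next lemma combines the tower of variables [3, 5] with a sorting network, as used in extended formulations by Goemans [10]. Its second part is what will allow different chains to be joined.

**Lemma 3.2.** *For every $h\ge1$ there are nonnegative functions $\xi_t(x)$, $\eta_t(y)$ on $\mathbb R^h$ and product kernels $\omega_t$, for $t\in[2h-1]$, with the following properties.*

1. *$D_h=S_0+\sum_t\omega_t^2\,d(\xi_t,\eta_t)$, where $\operatorname{rk}(S_0)\le h(h+1)$.*
2. *Put $\mu_{t,w}=\omega_t\,m_w(\xi_t,\eta_t)$. For each $t<2h-1$ and $w\in[0,1]$ there are functions $0\le a(x),b(y)\le\sqrt h$ such that*
$$\mu_{t+1,w}=a(x)\,b(y)\,\mu_{t,\alpha}.$$

*Proof.* Replacing $x_i,y_i$ by their absolute values increases $\langle x,y\rangle$ by $2x_i^+y_i^-+2x_i^-y_i^+$. Sorting positions $i,j$ in both vectors increases it by
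$$(x_i-x_j)^+(y_i-y_j)^-+(x_i-x_j)^-(y_i-y_j)^+ .$$
A fixed sequence of $h(h-1)/2$ such comparisons sorts every vector. Let $\bar x,\bar y$ be the nonincreasing rearrangements of the absolute values. Then $S_0=D_h(x,y)-D_h(\bar x,\bar y)$ is a sum of $h(h+1)$ product kernels with nonnegative factors.

Let $X_i=\|(\bar x_i,\dots,\bar x_h)\|_p$ and $Y_i=\|(\bar y_i,\dots,\bar y_h)\|_q$. Put $\omega_1=1$ and $\xi_1=X_1$. For $1\le i<h$, put
$$\omega_{2i}=\omega_{2i+1}=\sqrt{X_iY_i},\qquad \xi_{2i}=\frac{\bar x_i}{X_i},\qquad \xi_{2i+1}=\frac{X_{i+1}}{X_i},$$
with $(\xi_{2i},\xi_{2i+1})=(1,0)$ if $X_i=0$. Define $\eta_t$ from $\bar y$ and the $Y_i$ in the same way.

Since $\xi_{2i}^p+\xi_{2i+1}^p=\eta_{2i}^q+\eta_{2i+1}^q=1$, we have
$$X_iY_i\big[d(\xi_{2i},\eta_{2i})+d(\xi_{2i+1},\eta_{2i+1})\big]=X_iY_i-\bar x_i\bar y_i-X_{i+1}Y_{i+1}.$$
Summing over $i$ and adding $d(X_1,Y_1)$ gives $D_h(\bar x,\bar y)$. This proves part 1.

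For part 2, note that $\mu_{2i-1,\alpha}=\sqrt{X_iY_i}$ and $\mu_{2i,\alpha}=\sqrt{X_iY_i\,\xi_{2i}\eta_{2i}}$. So we may take
$$a=\xi_{2i}^{pw/2}\quad\text{if }t=2i-1,\qquad a=\xi_{2i+1}^{pw/2}\,\xi_{2i}^{-1/2}\quad\text{if }t=2i .$$
Sorting guarantees $\xi_{2i}\ge1/h$, so $a\le\sqrt h$. The factor $b$ is obtained in the same way. ∎

### 3.3. Sharing rows between chains

The following lemma is the core of the construction. It shows that a suitably linked sum of $Ng$ squares has psd rank close to $N$.

**Lemma 3.3.** *Let $g,\kappa,N$ be positive integers with $N\le\kappa^4$, and let $\varepsilon=1/(3\kappa)$. For $\nu\in[N]$ and $l\in[g]$, let $A_{\nu l}$ and $B_{\nu l}$ be product kernels such that*

- *(a) $B_{\nu l}=\gamma_{\nu l}\,\beta_l(x)\beta_l'(y)$, where the $\gamma_{\nu l}$ are constants and $\beta_l,\beta'_l$ do not depend on $\nu$;*
- *(b) $A_{\nu,l+1}=a_{\nu l}(x)\,b_{\nu l}(y)\,B_{\nu l}$ for $l<g$, where $|a_{\nu l}|,|b_{\nu l}|\le\varepsilon$.*

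*Then*
$$\operatorname{rk}\Big(\sum_{\nu,l}(A_{\nu l}-B_{\nu l})^2\Big)\le N+4g\kappa^3 .$$

*Proof.* **Step 1: telescoping.** Let $T_\nu(x)$ be the $g\times g$ matrix with ones on the diagonal, $-a_{\nu l}(x)$ in position $(l+1,l)$, and zeros elsewhere. Define $T'_\nu(y)$ from the $b_{\nu l}(y)$ in the same way. Put
$$Z_\nu=T_\nu^{-1}\operatorname{diag}(A_{\nu l}-B_{\nu l})_{l\in[g]}\,(T_\nu')^{-T},\qquad P_\nu=T_\nu^TT_\nu,\qquad Q_\nu=(T_\nu')^TT_\nu' .$$
Then
$$\sum_l(A_{\nu l}-B_{\nu l})^2=\operatorname{Tr}(P_\nu Z_\nu Q_\nu Z_\nu^T), \tag{4}$$
and, in the operator norm,
$$\|P_\nu-I\|,\ \|Q_\nu-I\|\le2\varepsilon+\varepsilon^2\le1/\kappa. \tag{5}$$

Fix $\nu$ and omit it from the notation. The matrix $\Lambda=T^{-1}$ is lower triangular, with $\Lambda_{il}=a_l\cdots a_{i-1}$ for $l\le i$. The same holds for $\Lambda'=(T')^{-1}$ with the $b_l$. By (b), for $l<\min\{i,j\}$,
$$\Lambda_{il}\Lambda'_{jl}B_l=\Lambda_{i,l+1}\Lambda'_{j,l+1}A_{l+1}.$$
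The sum $Z_{ij}=\sum_l\Lambda_{il}\Lambda'_{jl}(A_l-B_l)$ therefore telescopes:
$$Z_{ij}=\Lambda_{i1}(x)\Lambda'_{j1}(y)A_1-\begin{cases}\Lambda'_{ji}(y)\,B_i,& i\le j,\\ \Lambda_{ij}(x)\,B_j,& i>j.\end{cases}$$
By (a), when $i\le j$ the subtracted term depends on $x$ only through the factor $\beta_i(x)$. When $i>j$ it depends on $y$ only through the factor $\beta_j'(y)$. Hence there are vectors $f_\nu,f_\nu'$ and matrices $C_\nu,C_\nu'$ such that
$$Z_\nu=f_\nu(x)f_\nu'(y)^T+H(x)\,C_\nu(y)+C_\nu'(x)\,H'(y). \tag{6}$$
The matrices $H=\operatorname{diag}(\beta_l)$ and $H'=\operatorname{diag}(\beta_l')$ are the same for all $\nu$.

**Step 2: superposition.** Label the indices $\nu$ by distinct quadruples $(\nu_1,\nu_2,\nu_3,\nu_4)\in[\kappa]^4$. Using standard basis vectors of $\mathbb R^{\kappa^2}$ and $\mathbb R^{2\kappa}$, define the $2\kappa^3g\times g$ matrices
$$U_\nu=\mathbf e_{(\nu_3,\nu_4)}\otimes(\mathbf e_{\nu_1}+\mathbf e_{\kappa+\nu_2})\otimes I_g,\qquad V_\nu=\mathbf e_{(\nu_1,\nu_2)}\otimes(\mathbf e_{\nu_3}+\mathbf e_{\kappa+\nu_4})\otimes I_g .$$
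Let $M=\sum_\nu U_\nu Z_\nu V_\nu^T$. By (6),
$$M=\sum_\nu(U_\nu f_\nu(x))(V_\nu f'_\nu(y))^T+(I\otimes H(x))\sum_\nu U_\nu C_\nu(y)V_\nu^T+\Big(\sum_\nu U_\nu C'_\nu(x)V_\nu^T\Big)(I\otimes H'(y)).$$
The three terms have widths at most $N$, $2\kappa^3g$ and $2\kappa^3g$. So $M$ has width at most $N+4g\kappa^3$.

**Step 3: separating the terms.** Let $P(x)$ be block diagonal, with one block
$$\frac12\begin{pmatrix}I&E\\E^T&I\end{pmatrix}$$
for each pair $(\nu_3,\nu_4)$. Here $E$ is the $\kappa\times\kappa$ array of $g\times g$ matrices whose $(\nu_1,\nu_2)$ entry is $P_\nu(x)-I$, or $0$ if the label is unused. By (5), $\|E\|\le1$, so $P(x)\succeq0$. Since $P_\nu$ is symmetric,
$$U_\nu^TPU_\nu=P_\nu,\qquad U_{\nu'}^TPU_\nu=0\quad\text{if }(\nu_3,\nu_4)\ne(\nu_3',\nu_4').$$
Exchanging the roles of the two pairs of labels gives $Q(y)\succeq0$ with
$$V_\nu^TQV_\nu=Q_\nu,\qquad V_\nu^TQV_{\nu'}=0\quad\text{if }(\nu_1,\nu_2)\ne(\nu_1',\nu_2').$$
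Now expand
$$\operatorname{Tr}(PMQM^T)=\sum_{\nu,\nu'}\operatorname{Tr}\big((U_{\nu'}^TPU_\nu)\,Z_\nu\,(V_\nu^TQV_{\nu'})\,Z_{\nu'}^T\big).$$
Distinct labels differ in at least one of the two pairs, so every term with $\nu\neq\nu'$ vanishes. By (4), the remaining terms add up to $\sum_{\nu,l}(A_{\nu l}-B_{\nu l})^2$. The claim follows from (1). ∎

### 3.4. The upper bound

Lemma 3.2 provides bounded factors between consecutive chains, whereas Lemma 3.3 requires small ones. We close this gap by shifting each chain against the previous one and using the decay of the weights.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $n\ge2$ and all rational $p=r/s>1$,*
$$\operatorname{xc}(\mathcal K_p^n)\le L+C\,nL^{3/4}.$$

*Proof.* Put
$$\kappa=\lceil L^{1/4}\rceil,\qquad \varepsilon=\frac1{3\kappa},\qquad J=\lceil2\log_2(\kappa\varepsilon^{-4})\rceil .$$
We first bound $\operatorname{rk}(D_h)$ for $h\le\kappa$. Substituting Lemma 3.1, with $\theta=\varepsilon^4$, into Lemma 3.2 gives
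$$D_h=S_0+\sum_t\omega_t^2R(\xi_t,\eta_t)+\sum_eS_e .$$
Here $e$ runs over the at most four values of $e_j$, and
$$S_e=\sum_{t=1}^{2h-1}\ \sum_{j:\,e_j=e}c_j\Big[(\mu_{t,w_j}-\mu_{t,e})^2+\varepsilon^4(\mu_{t,e}-\mu_{t,\alpha})^2\Big].$$
The first two terms of $D_h$ have total psd rank at most $h(h+1)+64h$.

Fix $e$, and let $N_e$ be the number of indices $j$ with $e_j=e$. Renumber these indices in increasing order as $i=1,\dots,N_e$. For $i>N_e$, set $c_i=0$ and $w_i=\alpha$. Then $c_{i+1}\le c_i/2$ for every $i$.

There are at most $2Jh^2$ pairs $(t,i)$ with $i\le(t-1)J$. Their terms in $S_e$ have total psd rank at most $8Jh^2$.

All other terms of $S_e$ have $i=\nu+(t-1)J$ with $\nu\in[N_e]$. For each $\nu\in[N_e]$ and $t\in[2h-1]$, with this value of $i$, define
$$\begin{aligned}A_{\nu,2t-1}&=\sqrt{c_i}\,\mu_{t,w_i},& B_{\nu,2t-1}&=\sqrt{c_i}\,\mu_{t,e},\\ A_{\nu,2t}&=\varepsilon^2\sqrt{c_i}\,\mu_{t,e},\qquad& B_{\nu,2t}&=\varepsilon^2\sqrt{c_i}\,\mu_{t,\alpha}.\end{aligned}$$
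The remaining part of $S_e$ is exactly $\sum_{\nu,l}(A_{\nu l}-B_{\nu l})^2$, with $g=4h-2$.

We check the hypotheses of Lemma 3.3. We have $N_e\le L\le\kappa^4$, and (a) holds by construction. Condition (b) holds for odd $l$, because $A_{\nu,2t}=\varepsilon^2B_{\nu,2t-1}$. For even $l$, part 2 of Lemma 3.2 gives
$$A_{\nu,2t+1}=\rho\,a(x)b(y)\,B_{\nu,2t},\qquad \rho=\varepsilon^{-2}\sqrt{c_{i+J}/c_i}\le\varepsilon^{-2}2^{-J/2}\le\varepsilon^2/\kappa,$$
where we take $\rho=0$ if $c_i=0$. Since $0\le a,b\le\sqrt h\le\sqrt\kappa$, both $\sqrt\rho\,a$ and $\sqrt\rho\,b$ lie in $[0,\varepsilon]$. So (b) holds for even $l$ as well.

Lemma 3.3 now yields $\operatorname{rk}(S_e)\le N_e+16h\kappa^3+8Jh^2$. Since $\sum_eN_e=L$ and $Jh=O(\kappa^3)$,
$$\operatorname{rk}(D_h)\le L+O(h\kappa^3)\qquad\text{for }h\le\kappa .$$

For general $n$, split the coordinates into $\lceil n/\kappa\rceil$ groups of size at most $\kappa$. The kernel $D_n$ is the sum of the kernels of the groups. Therefore
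$$\operatorname{rk}(D_n)\le L+nL/\kappa+O(n\kappa^3)=L+O(nL^{3/4}),$$
and (2) completes the proof. ∎

## 4. Lower Bounds

Both lower bounds come from examining a lift infinitesimally close to a coordinate ray. Local expansions and real closed fields were used as obstructions to the existence of lifts in [15, 6]. Here we use them to extract mediated sets, by the coefficient comparison of Reznick [14].

Let $r'=r/\gcd(r,2)$, which is the denominator of $2\alpha$. Let $L'=\lceil\log_2r'\rceil$. Thus $L'=L$ for odd $r$, and $L'=L-1$ for even $r$.

Put $\mathbb F_0=\mathbb R$, and let $\mathbb F_i$ be the field of Puiseux series in $u_i$ over $\mathbb F_{i-1}$. The field $\mathbb F=\mathbb F_{n-1}$ is real closed, and $u_i$ is positive and smaller than every positive element of $\mathbb F_{i-1}$ [2, Chapter 2]. An element of $\mathbb F$ is a formal real combination of monomials $u^a$ with $a\in\mathbb Q^{n-1}$, and every nonempty set of its monomials has a largest member. For $\lambda\in\mathbb R_{>0}^{n-1}$, the substitution $\Phi_\lambda:u^a\mapsto\lambda^au^a$ is an automorphism of the ordered field $\mathbb F$ that fixes $\mathbb R$. In identities over $\mathbb F$, the symbol $o(1)$ denotes an infinitesimal.

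Let $U=1+\sum_iu_i$. Over $\mathbb F$, consider the points
$$\mathbf x=(1,u_1^\alpha,\dots,u_{n-1}^\alpha,U^\alpha)\in\mathcal K_p^n,\qquad \mathbf y=(-1,-u_1^{1-\alpha},\dots,-u_{n-1}^{1-\alpha},U^{1-\alpha})\in\mathcal K_q^n .$$
They satisfy $\langle\mathbf x,\mathbf y\rangle=0$. Put $\zeta=\Phi_\lambda U-U=\sum_i(\lambda_i-1)u_i$. The binomial expansion of $(U+\zeta)^\alpha U^{1-\alpha}$ gives
$$\langle\Phi_\lambda\mathbf x,\mathbf y\rangle=\sum_i\psi(\lambda_i)u_i+O(\zeta^2),\qquad\text{where }\ \psi(t)=\alpha t+1-\alpha-t^\alpha .$$

Take any lift of $\mathcal K_p^n$ with the property in Proposition 2.3(1). Being such a lift is a first-order statement, so it remains true over $\mathbb F$ by the Tarski–Seidenberg principle. Choose $A\in C\cap\mathcal L$ with $\pi A=\mathbf x$, and choose $B\in C$ corresponding to $\mathbf y$. Then $\langle A,B\rangle=0$. Since $\mathcal L$ and $\pi$ are defined over $\mathbb R$, we have $\Phi_\lambda A\in\mathcal L$ and $\pi\Phi_\lambda A=\Phi_\lambda\mathbf x$. Writing $\Gamma_i=\{\lambda:\lambda_1=\dots=\lambda_{i-1}=1\}$, we obtain
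$$\langle\Phi_\lambda A,B\rangle=u_i\big(\psi(\lambda_i)+o(1)\big)\qquad\text{for all }\lambda\in\Gamma_i. \tag{7}$$

### 4.1. Semidefinite representations

**Theorem 4.1.** $\operatorname{xc}(\mathcal K_p^n)\ge L'+2\ge L+1$.

*Proof.* Since $\mathcal K_p^2$ is a projection of $\mathcal K_p^n$, we may take $n=2$. There is then a single variable $u$.

For a lift of size $k$, write $A=FF^T$ and $B=GG^T$ with $F,G\in\mathbb F^{k\times k}$. Expand $F=\sum_wF_wu^{w/2}$ and $G=\sum_vG_vu^{v/2}$ with real coefficient matrices. By (7), the matrix
$$G^T\Phi_\lambda F=\sum_{v,w}G_v^TF_w\,\lambda^{w/2}u^{(v+w)/2}$$
has squared Frobenius norm $u(\psi(\lambda)+o(1))$ for every $\lambda>0$. Each power of $u$ receives finitely many terms, and distinct powers of $\lambda$ are linearly independent. Hence $G_v^TF_w=0$ whenever $v+w<1$, and
$$\psi(\lambda)=\Big\|\sum_{w\in W}G_{1-w}^TF_w\,\lambda^{w/2}\Big\|_F^2,\qquad W=\{w:G_{1-w}^TF_w\ne0\}. \tag{8}$$

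For $w\in W$, the matrix $G_{1-w}^T$ annihilates every $F_{w'}$ with $w'<w$, but not $F_w$. So each $w\in W$ strictly enlarges the span of the preceding columns in $\mathbb R^k$. This gives $|W|\le k$.

For $w\in W\setminus\{0,1\}$, the coefficient of $\lambda^w$ in $\psi$ is nonpositive. The positive square term in (8) must therefore be offset by a cross term, so $w$ is the midpoint of two distinct elements of $W$. Since $\psi$ is not a monomial, $|W|\ge2$, and so the extreme elements of $W$ are $0$ and $1$. Finally, $2\alpha\in W+W$, because $\lambda^\alpha$ occurs in $\psi$.

Lemma 2.4 with $W_0=\{0,1\}$ gives $2\alpha\Delta\in\mathbb Z$ for some integer $1\le\Delta\le2^{k-2}$. Hence $r'\le2^{k-2}$. ∎

### 4.2. Second order cone representations

**Theorem 4.2.** $\operatorname{soc}(\mathcal K_p^n)\ge(n-1)L'\ge(n-1)(L-1)$.

*Proof.* Split $A$ and $B$ into blocks $A_j,B_j$ along the factors of $C$. Since $\langle A,B\rangle=0$, each $\langle A_j,B_j\rangle$ vanishes. Blocks with $A_j=0$ or $B_j=0$ contribute nothing to (7), and these include all the half-lines.

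Every other block has the form $A_j=\rho_j(\vartheta_j,1)$ and $B_j=\rho'_j(-\vartheta_j,1)$, with $\rho_j,\rho'_j>0$ and $\|\vartheta_j\|_2=1$. Its contribution is
$$\langle\Phi_\lambda A_j,B_j\rangle=\tfrac12\,\Phi_\lambda(\rho_j)\,\rho'_j\,\|\Phi_\lambda\vartheta_j-\vartheta_j\|_2^2. \tag{9}$$
Let $u^{a_j}$ and $u^{b_j}$ be the largest monomials of $\rho_j$ and $\rho'_j$.

Fix $i\in[n-1]$ and let $\lambda\in\Gamma_i$. If no monomial of $\vartheta_j$ involves any of $u_i,\dots,u_{n-1}$, then (9) vanishes. Otherwise, let $u^{c_j}$ be the largest monomial that does. Then (9) equals
$$u^{a_j+b_j+2c_j}\big(\gamma_j\lambda^{a_j}(\lambda^{c_j}-1)^2+o(1)\big)$$
for a real constant $\gamma_j>0$. Both $c_j$ and $\gamma_j$ may depend on $i$.

All contributions are nonnegative, and $\lambda^{c_j}\neq1$ for some $\lambda\in\Gamma_i$. So (7) forces $u^{a_j+b_j+2c_j}\le u_i$. Let $I_i$ be the set of blocks for which equality holds. Then
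$$\psi(\lambda_i)=\sum_{j\in I_i}\gamma_j\big(\lambda^{a_j/2}-\lambda^{a_j/2+c_j}\big)^2\qquad\text{on }\Gamma_i .$$

Let $l>i$. The left side does not depend on $\lambda_l$, so each binomial on the right stays bounded as $\lambda_l$ ranges over $(0,\infty)$. A difference of two distinct monomials has this property, for all values of the other variables, only if neither monomial involves $\lambda_l$. Hence $a_{jl}=c_{jl}=0$ for $j\in I_i$, and then $b_{jl}=0$ by the definition of $I_i$. In particular $c_{ji}\neq0$, and
$$\psi(t)=\sum_{j\in I_i}\gamma_j\big(t^{a_{ji}/2}-t^{(1-b_{ji})/2}\big)^2,\qquad a_{ji}\ne1-b_{ji}. \tag{10}$$

Let $I_i^*=\{j\in I_i:(a_{ji},b_{ji})\ne(0,0)\}$. For $j\in I_i^*$, the index $i$ is the last coordinate in which $a_j$ or $b_j$ is nonzero. So the sets $I_1^*,\dots,I_{n-1}^*$ are pairwise disjoint. It remains to show that $|I_i^*|\ge L'$.

Let $W_0=\{0,\frac12,1\}$. Let $W$ consist of $W_0$ and the midpoints $(a_{ji}+1-b_{ji})/2$ for $j\in I_i^*$. When (10) is expanded, every negative term has its exponent in $W$. Hence $\alpha\in W$. Every positive term with exponent outside $\{0,1\}$ must be offset by a negative one, so all the numbers $a_{ji}$ and $1-b_{ji}$ in (10) also lie in $W$.

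Lemma 2.4 therefore applies. It gives $2\alpha\Delta\in\mathbb Z$ with $1\le\Delta\le2^{|I_i^*|}$, so $|I_i^*|\ge L'$. ∎

Combining Theorems 3.4, 4.1 and 4.2 gives the answer to our question.

**Corollary 4.3.** *If $r\to\infty$ and $n=o(\log^{1/4}r)$, then, uniformly in $s$,*
$$\operatorname{xc}(\mathcal K_p^n)=(1+o(1))\log_2r .$$
*Moreover, for all $n\ge2$ and $r\ge3$,*
$$\frac{\operatorname{soc}(\mathcal K_p^n)}{\operatorname{xc}(\mathcal K_p^n)}=\Omega\big(\min\{n,\log^{1/4}r\}\big).$$

## 5. Generalization to Several $p$-Order Cone Constraints

Systems with several independent norm constraints are studied in [4, Section 5]. For them, the exponent is paid for once per cone. The additivity below is the standard argument for block diagonal matrices [8].

**Corollary 5.1.** *Let $K=\mathcal K_{p_1}^{n_1}\times\dots\times\mathcal K_{p_m}^{n_m}$, where $n_i\ge2$ and $p_i=r_i/s_i>1$ is in lowest terms. Then*
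$$\sum_i\log_2r_i\le\operatorname{xc}(K)\le\sum_i\log_2r_i+O\Big(\sum_in_i\log^{3/4}r_i\Big).$$

*Proof.* By Theorems 3.4 and 4.1, it suffices to show that $\operatorname{xc}(K_1\times K_2)=\operatorname{xc}(K_1)+\operatorname{xc}(K_2)$ for pointed closed convex cones. Block diagonal lifts give one inequality.

For the other, take a factorization $X,Y$ of size $k$ for the product, as in Proposition 2.3(2). Let $V$ be the sum of the ranges of the matrices $X(x_1,0)$. Since $\langle X(x_1,0),Y(0,y_2)\rangle=0$, the range of every $Y(0,y_2)$ lies in $V^\perp$. Compressing to $V$ and to $V^\perp$ gives factorizations for $K_1$ and $K_2$ of sizes $\dim V$ and $k-\dim V$. ∎

## 6. Application to Schatten Norms

Let $\mathcal M_p^n$ be the cone of pairs $(X,z)$, where $X$ is a symmetric $n\times n$ matrix whose vector of eigenvalues has $\ell_p$-norm at most $z$.

**Corollary 6.1.** $L+1\le\operatorname{xc}(\mathcal M_p^n)\le L+O(nL^{3/4}+n^2)$.

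*Proof.* Restricting to diagonal matrices and applying Theorem 4.1 gives the lower bound.

By [3, Section 4.2], $(X,z)\in\mathcal M_p^n$ if and only if there is a vector $x$ such that:

- $x_1\ge\dots\ge x_n$ and $(x,z)\in\mathcal K_p^n$;
- $\operatorname{Tr}X=\sum_ix_i$;
- for each $j<n$, the sum of the $j$ largest eigenvalues of $X$ is at most $x_1+\dots+x_j$.

Each condition of the last kind has a semidefinite representation of size $2n+1$. Theorem 3.4 gives the upper bound. ∎

## 7. Conclusions

In every fixed dimension, the smallest semidefinite representation of the $p$-order cone has size asymptotic to $\log_2r$. The standard model is nearly optimal among second order cone representations, but its size as an LMI exceeds the optimum by an asymptotic factor of $2n$.

Our results concern the size of exact representations with real coefficients. The constants in Theorem 3.4 are large, so the saving appears only for very large $r$, and we make no claim about numerical performance.

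We have not determined the lower order term. The exponent $3/4$ comes from the particular labelling in Lemma 3.3, and we have no reason to think it is optimal. It remains open whether $\operatorname{xc}(\mathcal K_p^n)=O(n+\log r)$.
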